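Claude

*Autonomous unpublished manuscript*

Research Article

# Accelerated Rates and Lower Bounds for Bregman Proximal Point Algorithms with Hölder Smooth Kernels

We study convex minimization by Bregman proximal steps with prescribed stepsizes $c_j$, for a strictly convex kernel on $\mathbb R^n$ whose gradient is Hölder continuous with known exponent $\nu\in(0,1]$ and known constant. We give an algorithm whose error after $N$ steps is $\mathcal O\big((\sum_{j<N}c_j^r)^{-1/r}\big)$, where $r=\min\{1,2/(1+3\nu)\}$. For the worst kernel of the class and in large dimension, this rate is optimal among deterministic methods when $\nu\ne1/3$. It is optimal up to a factor $(\log N)^{1/3}$ when $\nu=1/3$. For Lipschitz gradients we obtain a bound that is optimal in the same sense, including its constant.

## 1. Introduction

This paper has two aims. The first is to improve the main theorem of Hamdi, Noor, and Mukheimer [1], which states the accelerated rate of Güler [2] for *Bregman functions* with Lipschitz gradient. We weaken this hypothesis to Hölder continuity, and we sharpen the estimate in the Lipschitz case. The second is to determine how far such results can go. We prove lower bounds for all deterministic methods that use Bregman proximal steps, even when they know the kernel completely. For constant stepsizes, the best exponent of $1/N$ that holds uniformly over kernels and dimensions turns out to be $\max\{1,(1+3\nu)/2\}$. It exceeds the classical exponent exactly when $\nu>1/3$.

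## 2. Preliminaries

Let $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be closed, proper, and convex, and suppose that

$$f_*:=\min\{f(x):x\in\mathbb R^n\}\tag{2.1}$$

is attained. We write $X^*$ for the solution set, $\|\cdot\|$ for the Euclidean norm, and $\rho$ for the distance from the starting point $x^0$ to $X^*$. A *kernel* is a strictly convex differentiable function $h:\mathbb R^n\to\mathbb R$. Put

$$D_h(x,y):=h(x)-h(y)-\langle\nabla h(y),x-y\rangle,\qquad \mathcal Q_c(y):=\arg\min_x\{f(x)+c^{-1}D_h(x,y)\}.\tag{2.2}$$

The convex function $D_h(\cdot,y)$ has a unique minimizer, so its level sets are bounded. Hence $\mathcal Q_c(y)$ exists and is unique. For stepsizes $c_j>0$, set

$$\sigma_k=\sum_{j<k}c_j,\qquad\gamma_k=\sum_{j<k}\sqrt{c_j}.$$

Chen and Teboulle [3] proved that the iteration $x^{k+1}=\mathcal Q_{c_k}(x^k)$ satisfies

$$f(x^k)-f(x)\le D_h(x,x^0)/\sigma_k.\tag{2.3}$$

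When $\nabla h$ is $L$-Lipschitz, [1, Theorem 4.4] states for an extrapolated iteration with parameter $A>0$ that

$$f(x^k)-f_*\le\frac{4\big(f(x^0)-f_*\big)}{A\gamma_k^2}+\frac{2L\rho^2}{\gamma_k^2}.\tag{2.4}$$

We do not use any result of [1]. Our class of kernels is the following.

**Definition 2.1.** Let $0<\nu\le1$, $p=1+\nu$, and $q=1+1/\nu$. The class $\mathcal H_\nu(L)$ consists of the kernels with

$$D_h(x,y)\le\frac Lp\|x-y\|^p\quad\text{for all }x,y.\tag{2.5}$$

We also put

$$r=\min\Big\{1,\frac2{1+3\nu}\Big\},\qquad S_k=\Big(\sum_{j<k}c_j^r\Big)^{1/r}.\tag{2.6}$$

By integration, (2.5) holds if $\|\nabla h(x)-\nabla h(y)\|\le L\|x-y\|^\nu$. Note that $S_k=\gamma_k^2$ for $\nu=1$ and $S_k=\sigma_k$ for $\nu\le1/3$.

**Lemma 2.2.** *Let $h\in\mathcal H_\nu(L)$. For all $x,y,z$,*

(i) $D_h(x,y)-D_h(x,z)=D_h(z,y)+\langle\nabla h(z)-\nabla h(y),x-z\rangle$,

(ii) $D_h(x,y)\ge q^{-1}L^{-1/\nu}\|\nabla h(x)-\nabla h(y)\|^q$,

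(iii) $\|\nabla h(x)-\nabla h(y)\|\le2L\|x-y\|^\nu$.

*Proof.* Part (i) is the three-point identity of [3] and follows by expansion. With $\Delta=\nabla h(x)-\nabla h(y)$, it gives

$$0\le D_h(x+u,y)\le D_h(x,y)+\langle\Delta,u\rangle+(L/p)\|u\|^p.$$

Minimizing over $u$ proves (ii). Adding (ii) for $(x,y)$ and $(y,x)$ gives $(2/q)L^{-1/\nu}\|\Delta\|^q\le\|\Delta\|\|x-y\|$. This yields (iii), since $q^\nu\le2$. □

**Lemma 2.3.** *If a convex function $h:\mathbb R^n\to\mathbb R$ satisfies*

$$h(x+u)+h(x-u)\le2h(x)+2K\|u\|^p\quad\text{for all }x,u,\tag{2.7}$$

*then it is differentiable and $D_h(x+u,x)\le2K\|u\|^p$. The function $\|\cdot\|^p$ satisfies (2.7) with $K=1$.*

*Proof.* For $g\in\partial h(x)$ we have $h(x-u)\ge h(x)-\langle g,u\rangle$. Hence $0\le h(x+u)-h(x)-\langle g,u\rangle\le2K\|u\|^p$, which proves the first claim. The function $t^{p/2}$ is concave and subadditive, so

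$$\|x+u\|^p+\|x-u\|^p\le2(\|x\|^2+\|u\|^2)^{p/2}\le2\|x\|^p+2\|u\|^p.\qquad\square$$

Section 3 reviews the known accelerated schemes. Section 4 contains the new algorithm and its rate, and Section 5 contains the lower bounds.

## 3. Extragradient Algorithms

For $h=\frac12\|\cdot\|^2$, Güler's second method [2] extends to variable stepsizes as follows [4, 5].

**Algorithm 3.1.** (i) Set $z^0=x^0$ and $\bar A_0=0$.

(ii) Find $\bar a_k>0$ with $\bar a_k^2=2c_k(\bar A_k+\bar a_k)$, and set $\bar A_{k+1}=\bar A_k+\bar a_k$.

(iii) Set

$$y^k=\frac{\bar A_kx^k+\bar a_kz^k}{\bar A_{k+1}},\qquad x^{k+1}=\mathcal Q_{c_k}(y^k),\qquad z^{k+1}=z^k-\frac{\bar a_k}{c_k}(y^k-x^{k+1}).$$

Its error is at most $\rho^2/(2\bar A_k)\le\rho^2/\gamma_k^2$ [5]. Jang, Das Gupta, and Ryu [6] proved that the first of these bounds is exactly optimal.

For other kernels, Yan and He [7] obtained the rate $\mathcal O(1/\gamma_k^2)$ under the triangle scaling property of [8]. Yang and Toh [9] treated inexact steps under a related condition. If $h$ is $m$-strongly convex with $L$-Lipschitz gradient, the term of the bound of [7] that involves the kernel is asymptotically $4(L/m)D_h(x^*,x^0)/\gamma_k^2$. Yamashita, Takahashi, and Takeda [10] replace triangle scaling by a backtracking test and allow a separate geometry for $z^k$. If that geometry is Euclidean and $\nabla h$ is $L$-Lipschitz, their test accepts the parameter $L$, which leads to the bound $L\rho^2/\gamma_k^2$.

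**Remark 3.2.** Obstructions to acceleration are known for relatively smooth problems with a *gradient* oracle; see Dragomir et al. [11] and Aguirre and Ostrovskii [12]. Our lower bounds concern exact proximal steps and kernels of prescribed smoothness.

## 4. Main Result

### 4.1. The Algorithm and Its Rate

We add a Bregman term to the Lyapunov function of Algorithm 3.1. Ordinary extrapolation may increase this term. Step (iii) below prevents the increase of the sum by solving a strongly convex problem that involves $h$ but not $f$. It contracts the argument of the kernel, as Doikov and Nesterov [13] contract the argument of the objective. The use of a tolerance $\varepsilon$ to handle $\nu<1$ comes from Nesterov's universal gradient methods [14], where the exponent $(1+3\nu)/2$ appears for Hölder smooth *objectives*.

**Algorithm 4.1.** (i) Choose $x^0\in\operatorname{dom}f$, $\mu>0$, and $\varepsilon>0$. Set $z^0=x^0$ and $A_0=0$.

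(ii) Let $a_k$ be the positive root of

$$a_k^{1+3\nu}=(2\mu)^{1+\nu}\varepsilon^{1-\nu}\Big(\frac{c_k}L\Big)^2\Big(A_k+a_k+\frac{c_k}2\Big)^{2\nu}.\tag{4.1}$$

Set $\theta_k=a_k/(A_k+a_k)$ and $A_{k+1}=A_k+a_k+c_k$.

(iii) Set

$$w^k=\arg\min_w\Big\{\frac1{\theta_k}D_h\big(x^k+\theta_k(w-x^k),x^k\big)+\frac\mu2\|w-z^k\|^2\Big\},\qquad y^k=x^k+\theta_k(w^k-x^k).$$

(iv) Set

$$x^{k+1}=\mathcal Q_{c_k}(y^k),\qquad g^k=\frac{\nabla h(y^k)-\nabla h(x^{k+1})}{c_k},\qquad z^{k+1}=w^k-\frac{a_k}\mu g^k.$$

The root in (4.1) exists and is unique, because $a^{1+3\nu}/(A_k+a+c_k/2)^{2\nu}$ increases from $0$ to $\infty$. For $\nu=1$ the parameter $\varepsilon$ disappears, and (4.1) reads

$$La_k^2=\mu c_k(2A_k+2a_k+c_k).\tag{4.2}$$

**Lemma 4.2.** *For all $x$,*

$$D_h(x,y^k)+\frac\mu2\|x-w^k\|^2\le D_h(x,x^k)+\frac\mu2\|x-z^k\|^2.$$

*Proof.* The right side minus the left side is affine in $x$. Its gradient is $\nabla h(y^k)-\nabla h(x^k)+\mu(w^k-z^k)$, which vanishes by the optimality of $w^k$. By Lemma 2.2(i), its value at $x=w^k$ is

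$$D_h(y^k,x^k)+\langle\nabla h(y^k)-\nabla h(x^k),w^k-y^k\rangle+\frac\mu2\|w^k-z^k\|^2.$$

Each term is nonnegative, because $w^k-y^k$ is a nonnegative multiple of $y^k-x^k$. □

**Theorem 4.3.** *Let $h\in\mathcal H_\nu(L)$. For all $x\in\operatorname{dom}f$ and $k\ge1$, Algorithm 4.1 satisfies*

$$f(x^k)-f(x)\le\frac{D_h(x,x^0)+\frac\mu2\|x-x^0\|^2}{A_k}+(1-\nu)\varepsilon.\tag{4.3}$$

*Proof.* Put

$$E_k=A_k\big(f(x^k)-f(x)\big)+D_h(x,x^k)+\frac\mu2\|x-z^k\|^2.$$

We omit the index $k$ from $A,a,c,g,w,y$ and write $x^+=x^{k+1}$. Optimality in (2.2) gives $g\in\partial f(x^+)$. By Lemma 2.2(i),

$$c\big(f(x^+)-f(x)\big)\le c\langle g,x^+-x\rangle=D_h(x,y)-D_h(x,x^+)-D_h(x^+,y).$$

Since $(A+a)y=Ax^k+aw$, we also have

$$A\big(f(x^+)-f(x^k)\big)+a\big(f(x^+)-f(x)\big)\le(A+a)\langle g,x^+-y\rangle+a\langle g,w-x\rangle,$$

where

$$a\langle g,w-x\rangle=\frac\mu2\|x-w\|^2-\frac\mu2\|x-z^{k+1}\|^2+\frac{a^2}{2\mu}\|g\|^2.$$

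Adding the two inequalities and using Lemma 4.2, we get

$$E_{k+1}-E_k\le\frac{a^2}{2\mu}\|g\|^2-(A+a)\langle g,y-x^+\rangle-D_h(x^+,y).\tag{4.4}$$

Now $c\langle g,y-x^+\rangle=D_h(x^+,y)+D_h(y,x^+)$. Lemma 2.2(ii) therefore gives

$$E_{k+1}-E_k\le\frac{a^2}{2\mu}\|g\|^2-\frac2qP\|g\|^q,\qquad P=\Big(A+a+\frac c2\Big)\Big(\frac cL\Big)^{1/\nu}.$$

Equation (4.1) says that $a^2/(2\mu)=(a\varepsilon)^{1-2/q}P^{2/q}$. By the weighted arithmetic-geometric mean inequality,

$$E_{k+1}-E_k\le(1-2/q)a\varepsilon\le(1-\nu)a\varepsilon.$$

Summing and using $\sum_{j<k}a_j\le A_k$ proves (4.3). □

**Theorem 4.4.** *Let $h\in\mathcal H_\nu(L)$, and let $\{x^k\}$ be generated by Algorithm 4.1.*

(a) *If $\nu=1$, then for every $\mu>0$, $k\ge1$, and $x^*\in X^*$,*

$$f(x^k)-f_*\le\frac{D_h(x^*,x^0)+\frac\mu2\|x^*-x^0\|^2}{A_k},\qquad A_k\ge\sigma_k+\frac{\mu\gamma_k^2}{2L}.\tag{4.5}$$

(b) *Let $0<\nu\le1$, $N\ge1$, and $R>0$. With $\mu=LR^{\nu-1}$ and $\varepsilon=LR^p/S_N$,*

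$$f(x^N)-f_*\le\frac{L(2\rho^p+R^{\nu-1}\rho^2+R^p)}{S_N}.\tag{4.6}$$

*In particular, if $R\ge\rho$, then*

$$f(x^N)-f_*\le\frac{4LR^{1+\nu}}{S_N}.\tag{4.7}$$

(c) *If $R\ge\rho$ and all $c_j\ge c>0$ in (b), the error is at most $4LR^{1+\nu}c^{-1}N^{-\max\{1,(1+3\nu)/2\}}$.*

*Proof.* Write $A_k=\sigma_k+B_k$ with $B_k=\sum_{j<k}a_j$. Suppose first that $\nu\ge1/3$, and put

$$\lambda=\frac{1+\nu}{1+3\nu}\in[1/2,1),\qquad\kappa=\big((2\mu)^{1+\nu}\varepsilon^{1-\nu}L^{-2}\big)^{1/(1+3\nu)}.$$

By (4.1), $a_k\ge\kappa c_k^rB_{k+1}^{1-\lambda}$. Concavity then gives

$$B_{k+1}^\lambda-B_k^\lambda\ge\lambda a_kB_{k+1}^{\lambda-1}\ge\lambda\kappa c_k^r.$$

Summing and using $\lambda^{1/\lambda}\ge1/4$, we obtain

$$B_k\ge\frac\mu2\Big(\frac{\varepsilon^{1-\nu}S_k^2}{L^2}\Big)^{1/(1+\nu)}.\tag{4.8}$$

(a) Take $\nu=1$ in (4.3) and (4.8).

(b) If $\nu\ge1/3$, then (4.8) gives $A_N\ge S_N/2$. If $\nu<1/3$, then $A_N\ge\sigma_N=S_N$. Apply (4.3) at the minimizer nearest to $x^0$, and use (2.5).

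(c) In this case $S_N\ge cN^{1/r}$. □

**Remark 4.5.** For $\nu\le1/3$, the order in (4.7) already follows from (2.3), and our contribution is the lower bound of Section 5. For $1/3<\nu<1$, the estimate improves the order of (2.3), and (2.4) does not apply.

For $\nu=1$, the bound (4.5) is at most $(1+L/\mu)L\rho^2/\gamma_k^2$. It thus improves (2.4) for every $A$ as soon as $\mu\ge L$. Its limits are known: it tends to (2.3) as $\mu\to0$, and to $L\|x^*-x^0\|^2/(2\bar A_k)$ as $\mu\to\infty$ (compare [5, 10]). For finite $\mu$, induction in (4.2) gives $a_k>\mu\bar a_k/L$, and hence $A_k>\sigma_k+\mu\bar A_k/L$. So whenever the two limiting bounds are equal and positive, (4.5) is strictly smaller than both.

### 4.2. Restarts and General Zones

The order in (4.6) does not require knowledge of $N$ or $\rho$.

**Corollary 4.6.** *Let $h\in\mathcal H_\nu(L)$, and let the stepsizes be given in advance with $S_k\to\infty$. Restarting Algorithm 4.1 yields, after any number $k\ge1$ of proximal steps, a point with error $\mathcal O(1/S_k)$.*

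*Proof.* Call $\sum c_j^r$ the mass of a run of consecutive steps. Let the first stage be a single step. Let each later stage be the shortest run whose mass is at least that of all earlier stages together. In each stage apply Theorem 4.4(b) from $x^0$ with $R=1$. At time $k$, the last completed stage has mass at least $S_k^r/4$. Since $r\ge1/2$, its output satisfies (4.6) with denominator $S_k/16$. □

**Remark 4.7.** In [1], $h$ may be a Bregman function whose zone is an open convex set $Z$ containing $C=\overline{\operatorname{dom}f}$, with $\nabla h$ being $L$-Lipschitz on $Z$. Estimate (4.5) extends to this setting after two changes: minimize over $w\in C$ in step (iii), and replace (4.2) by $La_k^2=2\mu c_k(A_k+a_k)$.

Indeed, $w^k$ then minimizes over $C$ the affine function in the proof of Lemma 4.2. So that lemma and (4.4) hold for $x\in\operatorname{dom}f$. The Baillon–Haddad theorem for open convex sets [15] states that $\langle\nabla h(x)-\nabla h(y),x-y\rangle\ge\|\nabla h(x)-\nabla h(y)\|^2/L$ on $Z$. Hence the right side of (4.4) is nonpositive. The proof of (4.8) is unchanged.

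## 5. Optimality of the Convergence Rate

Fix $N\ge1$ and $c_0,\dots,c_{N-1}>0$, and let $x^0=0$.

**Definition 5.1.** An *$N$-step method* is a deterministic procedure with full knowledge of $h$ and the stepsizes. For $i=0,\dots,N-1$, it uses the previous answers to choose any $y^i\in\mathbb R^n$ and any $c\in(0,c_i]$. It then receives $x^{i+1}=\mathcal Q_c(y^i)$ and $f(x^{i+1})$. Finally it outputs an arbitrary point $\hat x$.

Algorithm 4.1 is such a method. We use the maximum of shifted linear functions and the resisting oracle of Nemirovsky and Yudin [16]. We add a constraint that keeps every answer near the coordinates already revealed, without disclosing the others.

Let $b_0>\dots>b_N=1$ and $G_0,\dots,G_N>0$. Split the coordinates of $\mathbb R^{(N+1)d}$ into blocks $I_0,\dots,I_N$ of size $d$. Let $U_i=\{\pm e_l:l\in I_i\}$ be the set of signed unit coordinate vectors of block $i$. Let $\Omega$ be the set of all points

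$$x=\sum_{j=0}^it_ju_j,\qquad 0\le i<N,\quad u_j\in U_j,\quad G_jt_j\ge b_j-b_{i+1}.\tag{5.1}$$

**Lemma 5.2.** *Given these numbers, $\nu$, $L$, and $\zeta\in(0,1)$, there is $d$ with the following property. Suppose that $h\in\mathcal H_\nu(L)$ on $\mathbb R^{(N+1)d}$ satisfies*

$$\langle\nabla h(x),u_i\rangle\ge c_iG_i\quad\text{for every }x\text{ as in (5.1)}.\tag{5.2}$$

*Then for every $N$-step method there are $u_j\in U_j$ and a closed proper convex $f$, minimized at $x^*=\sum_{j=0}^N(b_j/G_j)u_j$, such that*

$$f(\hat x)-f_*\ge(1-\zeta)(1-N\zeta).$$

*Proof.* Choose $\omega>0$, then $\delta>0$, and then $d$, so that

$$2L\omega^\nu<\zeta\min_{i<N}c_iG_i,\qquad\delta\max_jG_j\le\zeta,\qquad2\delta\sum_j\frac{b_j}{G_j}\le\omega^2,\qquad d>\frac{N\omega^2}{\delta^2}.$$

Let $\psi(t)=t^2$ for $|t|\le\delta$ and $\psi(t)=2\delta|t|-\delta^2$ otherwise. Once $u_0,\dots,u_i$ are chosen, let $P_i$ be the orthogonal projection onto their span, and put

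$$\ell_j(x)=b_j-G_j\langle u_j,x\rangle,\qquad W_i(x)=\|x-P_ix\|^2+\sum_{j\le i}\psi(\langle u_j,x\rangle),$$

$$f_i(x)=\begin{cases}(1-\zeta)\max\big\{0,\ \max_{j\le i}(\ell_j(x)-j\zeta)\big\},&W_i(x)\le\omega^2,\\ \infty,&\text{otherwise}.\end{cases}$$

Each $f_i$ is closed, convex, and finite at $0$.

*Step 1: the answers.* We answer query $i$ using $f_i$, with $u_i$ chosen after $y^i$ is known. Each earlier answer $x^m$, $1\le m\le i$, satisfies $W_{m-1}(x^m)\le\omega^2$. It therefore has at most $\omega^2/\delta^2$ coordinates in $I_i$ of modulus at least $\delta$. So we can choose $u_i\in U_i$ with

$$|\langle u_i,x^m\rangle|<\delta\quad(1\le m\le i).\tag{5.3}$$

We choose its sign so that $\langle\nabla h(y^i),u_i\rangle\le0$. After the output, we choose $u_N$ satisfying (5.3) and $\langle u_N,\hat x\rangle\le0$. Set $f=f_N$.

*Step 2: each answer makes limited progress.* We claim that $x=x^{i+1}$ satisfies

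$$\max_{j\le i}\ell_j(x)>b_{i+1}.\tag{5.4}$$

Otherwise $P_ix$ has the form (5.1). Since $\|x-P_ix\|\le\omega$, condition (5.2) and Lemma 2.2(iii) give

$$\langle\nabla h(x)-\nabla h(y^i),u_i\rangle\ge c_iG_i-2L\omega^\nu>(1-\zeta)c_iG_i.$$

Also $\langle u_i,x\rangle>0$. For small $t>0$, replacing $x$ by $x-tu_i$ therefore decreases $W_i$ and increases $f_i$ by at most $(1-\zeta)G_it$. As $c\le c_i$, it strictly decreases $f_i+c^{-1}D_h(\cdot,y^i)$. This contradicts the definition of $x$.

*Step 3: the answers are correct for $f$.* For $j>i$, (5.3) and (5.4) imply

$$\ell_j(x^{i+1})-j\zeta\le b_{i+1}-i\zeta<\max_{m\le i}\big(\ell_m(x^{i+1})-m\zeta\big).$$

By (5.3), we also have $W_N=W_i$ near $x^{i+1}$. Hence $f=f_i$ in a neighborhood of $x^{i+1}$. A local minimizer of a convex function is global, so $f$ produces the same answers.

Finally, $\ell_j(x^*)=0$ for all $j$, and $W_N(x^*)\le2\delta\sum_jb_j/G_j\le\omega^2$. Thus $f_*=f(x^*)=0$. Since $\ell_N(\hat x)\ge1$, we have $f(\hat x)\ge(1-\zeta)(1-N\zeta)$. □

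### 5.1. The Exact Constant for Lipschitz Gradients

**Theorem 5.3.** *Let $L,\mu>0$ and $0<\eta<1$, and let $A_N$ be generated by (4.2).*

(a) *There are $n$ and a strongly convex $h\in\mathcal H_1(L)$ on $\mathbb R^n$ with the following property. For every $N$-step method, some closed proper convex $f$ with a minimizer $x^*\ne0$ satisfies*

$$f(\hat x)-f_*\ge(1-\eta)\,\frac{D_h(x^*,0)+\frac\mu2\|x^*\|^2}{A_N}.$$

(b) *If $\mu\le L$, the same holds with a $\mu$-strongly convex $h$ and with numerator $D_h(x^*,0)$.*

By (a), no method achieves (4.5) with a denominator larger than $A_N$. For $\mu$-strongly convex kernels, (4.5) is at most $2D_h(x^*,x^0)/A_N$, and (b) shows that this is optimal within a factor $2$.

*Proof.* Starting from $b_N=1$, define for $i<N$

$$s_i=\frac{a_i}{2A_i+a_i+c_i},\qquad b_i=(1+s_i)b_{i+1},\qquad G_i^2=\frac{Ls_ib_{i+1}}{c_i},\qquad v_i=\frac{c_iG_i}L=\frac{b_i-b_{i+1}}{G_i}.$$

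Let $0<m\le L$ and $G_N>0$. For $i<N$, let $h_i$ be the even $C^1$ function with $h_i(0)=0$ whose second derivative is $L$ on $(0,v_i)$ and $m$ on $(v_i,\infty)$. Put $h_N(t)=mt^2/2$ and

$$h(x)=\sum_{i=0}^N\sum_{l\in I_i}h_i(x_l).$$

This kernel is $m$-strongly convex and belongs to $\mathcal H_1(L)$. In (5.1) we have $t_i\ge v_i$, so $h_i'(t_i)\ge Lv_i=c_iG_i$. Hence Lemma 5.2 applies.

The nonzero coordinates of $x^*$ have moduli $t_i^*=b_i/G_i$. For $i<N$, since $t_i^*-v_i=b_{i+1}/G_i$,

$$h_i(t_i^*)=c_ib_{i+1}\Big(1+\frac{s_i}2\Big)+\frac m2(t_i^*-v_i)^2.$$

By (4.2), $(1+s_i)/s_i=La_i/(\mu c_i)$. It follows that $\mu(t_i^*)^2=a_i(1+s_i)b_{i+1}$. Using $s_i(2A_i+a_i+c_i)=a_i$, we get

$$c_ib_{i+1}\Big(1+\frac{s_i}2\Big)+\frac\mu2(t_i^*)^2=(a_i+c_i-s_iA_i)b_{i+1}=A_{i+1}b_{i+1}-A_ib_i.$$

Summing over $i<N$ and adding the last block gives

$$D_h(x^*,0)+\frac{\mu-m}2\|x^*\|^2\le A_N+\frac\mu{2G_N^2}.$$

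The error in Lemma 5.2 is at least $(1-\zeta)(1-N\zeta)$, and $\|x^*\|$ does not depend on $m$. Take $\zeta$ small and $G_N$ large. Then take $m$ small for (a), and $m=\mu$ for (b). □

### 5.2. The Rate for Hölder Gradients

**Theorem 5.4.** *Let $0<\nu\le1$ and $L,R>0$. Put $\Lambda=2/|3\nu-1|$ if $\nu\ne1/3$, and $\Lambda=1+\log(2N)$ if $\nu=1/3$. There are $n$ and a supercoercive $h\in\mathcal H_\nu(L)$ on $\mathbb R^n$ with the following property. For every $N$-step method, some closed proper convex $f$ with a minimizer of norm at most $R$ satisfies*

$$f(\hat x)-f_*\ge\frac{2^{-17}}{\Lambda^\nu}\,\frac{LR^{1+\nu}}{S_N}.\tag{5.5}$$

The idea is that a point of $\Omega$ has few small nonzero coordinates. We build a separable function that has a good Hölder constant *on $\Omega$*, and then extend its values and gradients from $\Omega$ to the whole space. The extension uses the convex envelope formula of Azagra, Le Gruyer, and Mudarra [17], whose short verification we include.

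*Proof. Step 1: normalization.* If $\nu=1/3$, first replace each $c_i$ by $c_i+\sigma_N/N$. This enlarges the class of methods and doubles $S_N$.

For positive $\lambda_1,\lambda_2,\lambda_3$, replace $f,h,c_i$ by $\lambda_1f(\cdot/\lambda_3)$, $\lambda_2h(\cdot/\lambda_3)$, $\lambda_2c_i/\lambda_1$. This transforms methods into methods. It multiplies $L,R,S_N$ by $\lambda_2\lambda_3^{-p},\lambda_3,\lambda_2/\lambda_1$, and both sides of (5.5) by $\lambda_1$. As $20\cdot2^{12}\le2^{17}$, it suffices to obtain error at least $1/2$ when

$$S_N=1,\qquad R=\sqrt5,\qquad L=2^{12}\Lambda^\nu.$$

Put $\tau_i=c_i^r$, so that $\sum_{i<N}\tau_i=1$. If $\nu=1/3$, then also $\tau_i\ge1/(2N)$. Set

$$\chi=\max\{1,3\nu\},\qquad\beta=\frac{1-\nu}{2\nu},\qquad\alpha=\chi\beta.$$

Then $c_i=\tau_i^{(1+\chi)/2}$ and $q=2+2\beta$. Choose

$$b_i=1+\sum_{j=i}^{N-1}\tau_j,\qquad G_i=\tau_i^{-1/2}\quad(i<N),\qquad G_N=1.$$

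Since $b_i\le2$, the minimizer in Lemma 5.2 satisfies $\|x^*\|^2\le5$. It remains to construct, for every $d$, a supercoercive $h\in\mathcal H_\nu(L)$ satisfying (5.2).

*Step 2: one coordinate.* Let $\varphi(t)=\min\{t,1\}^\alpha$ for $t>0$, and let $\Lambda_i=\int_{\tau_i}^\infty\varphi(t)t^{-2}\,dt$. We claim that

$$c_iG_i^2\Lambda_i=\tau_i^{(\chi-1)/2}\Lambda_i\le\Lambda.\tag{5.6}$$

- If $\nu>1/3$, then $1-\alpha=(\chi-1)/2=(3\nu-1)/2$ and $\Lambda_i\le\tau_i^{\alpha-1}/(1-\alpha)$.
- If $\nu<1/3$, then $\chi=1$, $\alpha>1$, and $\Lambda_i\le1+1/(\alpha-1)=(1-\nu)/(1-3\nu)$.
- If $\nu=1/3$, then $\chi=\alpha=1$ and $\Lambda_i=1+\log(1/\tau_i)$.

This proves (5.6). Let $\xi_i$ be the even $C^1$ function with $\xi_i(0)=0$ and

$$\xi_i''(t)=\frac1{\tau_i}\quad(0<t<\tau_i),\qquad\xi_i''(t)=\frac{\varphi(t)}{\Lambda_it^2}\quad(t>\tau_i).$$

Then $\xi_i'(\tau_i)=1$ and $|\xi_i'|\le2$. Since $\varphi$ is nondecreasing, $\varphi(t)/t\le\Lambda_i$ for $t\ge\tau_i$. In particular, $\xi_i''(t)\le1/\max\{|t|,\tau_i\}$.

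We show that, whenever $T=\max\{|a|,|b|\}\ge\tau_i$,

$$D_{\xi_i}(a,b)\ge2^{-\alpha-7}\,\frac{\varphi(T)}{\Lambda_i}\big(\xi_i'(a)-\xi_i'(b)\big)^2.\tag{5.7}$$

*Case 1.* Suppose that $T\le2\tau_i$, or that $a,b$ have the same sign and moduli at least $T/2$. Then $\xi_i''\le2/T$ between $a$ and $b$, so

$$D_{\xi_i}(a,b)\ge\frac T2\int_b^a\big(\xi_i'(t)-\xi_i'(b)\big)\xi_i''(t)\,dt=\frac T4\big(\xi_i'(a)-\xi_i'(b)\big)^2.$$

Since $T\ge\varphi(T)/\Lambda_i$, (5.7) follows.

*Case 2.* Otherwise $T>2\tau_i$, and the interval between $a$ and $b$ contains $[T/2,T]$ or $[-T,-T/2]$. On that subinterval, $\xi_i''\ge2^{-\alpha}\varphi(T)/(\Lambda_iT^2)$, and the integral of $|a-t|$ is at least $T^2/8$. Hence

$$D_{\xi_i}(a,b)=\int_b^a(a-t)\xi_i''(t)\,dt\ge2^{-\alpha-3}\varphi(T)/\Lambda_i.$$

Now (5.7) follows from $(\xi_i'(a)-\xi_i'(b))^2\le16$.

*Step 3: two points of $\Omega$.* Define

$$H(x)=\sum_{i<N}\sum_{l\in I_i}c_i\,\xi_i(G_ix_l).$$

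In (5.1) we have $G_it_i\ge\tau_i$, so $H$ satisfies (5.2).

Write $i(l)$ for the block of coordinate $l$. For $x\in\Omega$ and $t>0$,

$$\sum_{l:\ 0<G_{i(l)}|x_l|\le t}\tau_{i(l)}\le\min\{t,1\}.\tag{5.8}$$

Indeed, write $x$ as in (5.1). If $j$ is the first block occurring in the sum, then the sum is at most $\tau_j+\dots+\tau_i$. This number is at most $1$ and at most $G_jt_j\le t$.

Let $y,z\in\Omega$, and put $\Delta=\nabla H(y)-\nabla H(z)$ and $T_l=G_{i(l)}\max\{|y_l|,|z_l|\}$. If $T_l=0$, then $\Delta_l=0$. Otherwise $T_l\ge\tau_{i(l)}$. By (5.6) and (5.7),

$$D_H(y,z)\ge\frac{2^{-\alpha-7}}\Lambda\sum_{l:\ T_l>0}\varphi(T_l)\Delta_l^2.\tag{5.9}$$

For $l\in I_i$ with $i<N$, we have $\Delta_l^2\le16c_i^2G_i^2=16\tau_i^\chi$. Apply (5.8) to $y$ and to $z$. Since $1\le\chi\le3$,

$$\sum_{l:\ T_l\le t}\Delta_l^2\le16\big(2\min\{t,1\}\big)^\chi\le128\min\{t,1\}^\chi.$$

In particular, $\|\Delta\|^2\le128$. If $\Delta\ne0$, take $t=(\|\Delta\|^2/256)^{1/\chi}\le1$. The coordinates with $T_l>t$ then carry at least half of $\|\Delta\|^2$. For these coordinates, $\varphi(T_l)\ge(\|\Delta\|^2/256)^\beta$. So (5.9) gives

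$$D_H(y,z)\ge\frac{\|\nabla H(y)-\nabla H(z)\|^q}M,\qquad M=2^{\alpha+8+8\beta}\Lambda.\tag{5.10}$$

This also holds when $\Delta=0$.

*Step 4: extension.* Put $K=M^\nu$. Since $\alpha\nu\le1/2$ and $(8+8\beta)\nu=4+4\nu$, we have $K\le2^9\Lambda^\nu$. Let $\pi_y(x)=H(y)+\langle\nabla H(y),x-y\rangle$. For $y,z\in\Omega$ and any $x$, (5.10) and Young's inequality give

$$\pi_z(x)-\pi_y(x)=-D_H(y,z)+\langle\nabla H(z)-\nabla H(y),x-y\rangle\le K\|x-y\|^p.$$

Let $\tilde h$ be the convex envelope of

$$\Phi(x)=\inf_{y\in\Omega}\{\pi_y(x)+K\|x-y\|^p\}.$$

Then

$$\pi_z\le\tilde h\le\Phi\le\pi_z+K\|\cdot-z\|^p\quad\text{for all }z\in\Omega.$$

Thus $\tilde h$ is finite, and it is differentiable at each $z\in\Omega$ with $\nabla\tilde h(z)=\nabla H(z)$.

Each function in the infimum satisfies (2.7), and hence so does $\Phi$. For every convex combination $x=\sum_j\lambda_jx_{(j)}$, it follows that

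$$\tilde h(x+u)+\tilde h(x-u)\le\sum_j\lambda_j\big(\Phi(x_{(j)}+u)+\Phi(x_{(j)}-u)\big)\le2\sum_j\lambda_j\Phi(x_{(j)})+2K\|u\|^p.$$

Taking the infimum over such combinations shows that $\tilde h$ satisfies (2.7).

Finally, put $h=\tilde h+K\|\cdot\|^p$. This function is strictly convex and supercoercive. By Lemma 2.3, it belongs to $\mathcal H_\nu(4pK)\subset\mathcal H_\nu(2^{12}\Lambda^\nu)$. At a point of the form (5.1), the added term has positive derivative along $u_i$, so (5.2) holds. Lemma 5.2 with small $\zeta$ completes the proof. □

**Corollary 5.5.** *Consider the smallest worst-case error of $N$-step methods, where the worst case is over all dimensions, all $h\in\mathcal H_\nu(L)$, and all closed proper convex $f$ with $\rho\le R$. For $\nu\ne1/3$ and arbitrary stepsizes, it equals $LR^{1+\nu}/S_N$ up to factors depending only on $\nu$. For $\nu=1/3$, the same holds up to a factor $\mathcal O\big((1+\log N)^{1/3}\big)$.*

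*Proof.* Combine (4.7) and (5.5). □

## 6. Conclusion

The rates $1/\sigma_k$ of Chen and Teboulle and $1/\gamma_k^2$ of Güler are the two ends of the family $1/S_k$, indexed by the Hölder exponent of the gradient of the kernel. Algorithm 4.1, with suitable parameters, attains each of these rates. Among deterministic methods, and uniformly over kernels and dimensions, its order is optimal for $\nu\ne1/3$, and its bound (4.5) for $\nu=1$ is exactly optimal. We have not closed the logarithmic gap at $\nu=1/3$. The lower bounds do not address randomized methods or fixed dimension, and particular kernels may admit faster rates.
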